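# One Patch Size Suffices: The Worst-Case Gap of Partial Enumeration for Planar Binary Energies with a Length Term

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial enumeration bounds a high-order energy from below by a linear program over overlapping $K\times K$ patches. We determine the order of its worst-case gap for binary labelings of a periodic two-dimensional grid. The regularizer may be any translation-invariant table of patch costs that is zero on the two constant patches, and positive and finite on all others. It need not be submodular. Local data costs lie in $[0,1]$, and the regularizer has weight $\lambda\ge1$.

We prove that one patch size, depending only on the table, gives a relative gap $O(1/\lambda)$ uniformly over all data and all image sizes. The rate is optimal: for $\pi/2$-precision curvature plus length, every patch size has instances with relative gap at least $1/(30\lambda)$. The patch size supplied by the proof is very large.

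## 1 Introduction

Curvature and other high-order regularizers lead to non-submodular energies, which are NP-hard to minimize in general. Olsson, Ulén, Boykov and Kolmogorov [1] proposed to enumerate the labelings of small overlapping patches and to relax the resulting pairwise problem. In their experiments the standard relaxation deteriorates as the regularization weight grows, while the patch relaxation keeps a negligible gap. They also observe that larger patches strengthen the bound, which becomes exact once a patch covers the image.

This leaves a basic question open. A strong regularizer produces boundaries much longer than any patch. Must the patches grow with the image, or with the weight, for the bound to stay accurate?

We show that they need not grow, for planar binary energies in which every non-constant patch has a positive finite cost. Our contributions are:

- a relative gap $O(1/\lambda)$ at a fixed patch size, for every such regularizer and arbitrary bounded data;
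- a matching lower bound that holds for every patch size;
- local certificates for the exact cost per unit length of a boundary in any direction, without submodularity;
- a rounding method that turns the patch relaxation into a flow of curves and then into a labeling.

The upper bound covers the curvature tables of [1] once a positive length term is added and forbidden patches are given a finite cost. It does not cover curvature alone. It concerns the optimum of the relaxation, and not the convergence of a particular solver.

## 2 Patch energies and related work

The pixels form the torus $\mathbb Z_n^2$. Let $Q_k=\{0,\dots,k-1\}^2$ with $k\ge2$. A *table* is a function $w$ on $\{0,1\}^{Q_k}$ that is $0$ on the two constant patches and lies in $[1,M]$ on the others. Write $w_p(x)=w(x|_{p+Q_k})$, and call $p$ a *contour point* if $w_p(x)>0$. We consider

$$E(x)=\lambda W(x)+F(x),\qquad W(x)=\sum_pw_p(x),\qquad F(x)=\sum_pf_p(x|_{p+Q_k}),\tag{1}$$

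where the $f_p$ are arbitrary functions with values in $[0,1]$. Unary terms and bounded deconvolution residuals are examples. Let $\mathrm{OPT}=\min E$.

For $k\le K\le n/2$, the patch relaxation chooses a distribution $\tau_p$ on the labelings of each window $p+Q_K$. Neighbouring windows must have equal marginals on their overlap. Let $\mathrm{LP}_K$ be the least expected value of (1). This is the relaxation analysed in [1, Appendix A], and $\mathrm{LP}_K\le\mathrm{LP}_{K+1}\le\mathrm{OPT}$.

**Theorem 2.1.** For every table $w$ there are constants $K$ and $C$ such that, for all $n\ge2K$, all $\lambda\ge1$ and all data costs in $[0,1]$,
$$\mathrm{OPT}\le(1+C/\lambda)\,\mathrm{LP}_K .$$

**Theorem 2.2.** Let $w$ be boundary length plus the $2\times2$ curvature table of [1]. For every $K\ge2$ and $\lambda\ge1$ there is an instance with unary data costs in $\{0,1\}$ and
$$\mathrm{OPT}\ge\Big(1+\frac1{30\lambda}\Big)\mathrm{LP}_K>0 .$$

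Thus, beyond a fixed size, larger patches cannot in general improve the order of the worst-case gap.

**LP relaxations.** The patch relaxation belongs to the family described by Werner [2]. Exactness on all instances of a constraint language is characterized in [3,4]. Those results give no gap estimate for a general table on the grid.

Shifting arguments [5] give approximation schemes for planar maximization problems, also through LP hierarchies [6]. For (1) they give an additive error $O(\lambda n^2/K)$, whereas the optimum can be of order $\lambda n$. Similarly, Wang and Navascués [7] obtain an error $O(1/K)$ per site for translation-invariant energies. They also show that computing the exact energy per site is undecidable.

**Other related work.** Continuum limits of submodular tables are described in [8], and those of periodic ferromagnetic pair energies in [9]. Our proof borrows several ideas:

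- The certificates are in the spirit of the m-potentials of Holsztyński and Slawny [10].
- Lemma A.1 resembles Burago's bounded distance theorem [11].
- The flow problem couples curves to regions, as in Schoenemann et al. [12].
- The rounding uses a randomly shifted grid [13] and an uncrossing lemma of Biniaz, Maheshwari and Smid [14].

## 3 From Patches to Curves

We prove Theorem 2.1 by comparing both $\mathrm{LP}_K$ and $\mathrm{OPT}$ with a flow problem. Distances are in the maximum norm, and $B(q,s)$ is the ball of radius $s$ around $q$. Constants never depend on $n$, $\lambda$ or the data.

An optimal $\tau$ defines a linear functional $\mathbb E_\tau$ on sums of functions that each depend on one $K\times K$ window. It respects identities between such sums, and inequalities that hold window by window. Put $W(\tau)=\mathbb E_\tau W$, so that $W(\tau)\le\mathrm{LP}_K/\lambda$.

The linearized data term is
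$$\bar F(u)=\sum_p\big[(1-u_p)f_p(\mathbf 0)+u_pf_p(\mathbf 1)\big].$$
It is 1-Lipschitz in the $\ell^1$ norm, and $|F(x)-\bar F(x)|\le W(x)$.

Two cases are immediate. The marginals $u_p=\mathbb E_\tau x_p$ have total variation $O(W(\tau))$. Thresholding them at a random level gives $\mathrm{OPT}=O(\mathrm{LP}_K)$, which settles bounded $\lambda$. Also, $u$ is within $O(nW(\tau))$ of a constant in $\ell^1$. So if $n\le c_0\lambda$ for a small constant $c_0$, a constant labeling has energy at most $\mathrm{LP}_K$. From now on $\lambda$ is large and $n>c_0\lambda$.

### 3.1 Local certificates

A *local function* depends on finitely many pixels of a labeling of $\mathbb Z^2$ and vanishes on both constant labelings. We write $g_p$ for the translate of $g$ by $p$. Two local functions are *equivalent* if their difference is a finite sum of terms $g_p-g$ with $g$ local.

Let $\nabla x$ be the vector of forward differences. A *boundary edge* separates two unequal pixels and is oriented with the one on its left. We locate an edge at its initial vertex. The *flux* of a collection of oriented edges is the sum of their left unit normals. Thus summing $\nabla x$ gives the flux of the boundary.

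A *periodic interface* is a labeling that is invariant under a nonzero lattice vector, equals 0 on one side of a strip, and equals 1 on the other. Let $\Xi$ be the set of $\xi\in\mathbb R^2$ for which $w-\xi\cdot\nabla x$ has a nonnegative sum over one period of every periodic interface. Put $\varphi(\nu)=\max_{\xi\in\Xi}\xi\cdot\nu$.

**Proposition 3.1.**

(a) $\Xi$ is a polygon with $0$ in its interior.

(b) For $\xi\in\Xi$, the function $w-\xi\cdot\nabla x$ is equivalent to a nonnegative local function $c^\xi$.

(c) For each side of $\Xi$ there is a periodic interface whose flux $\nu$ per period is an outer normal of that side, and whose energy per period is $\varphi(\nu)$.

The proof is in Appendix A. We fix one interface from (c) for each side and call these *optimal*. Every vector is a nonnegative combination of the fluxes of two optimal interfaces, on whose cone $\varphi$ is linear.

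For a vertex $\xi$ of $\Xi$, summation by parts gives
$$\sum\psi\,(w-\xi\cdot\nabla x)=\sum\psi\,c^\xi+\text{error}.\tag{2}$$
If $\psi$ is $\kappa$-Lipschitz, the error is $O(\kappa)$ times the number of contour points within a fixed distance $K_0$ of its support. If $\psi$ is the indicator of a set, the error is $O(1)$ times the number of contour points within $K_0$ of the border of that set.

### 3.2 Thin boundaries and the flow problem

Fix a smooth probability kernel that is positive exactly on the open unit disc, and let $\rho_t$ be its rescaling to radius $t$. Regard $x$ as constant on each pixel. The *smoothing* $\bar x$ labels $p$ by 1 if $(x*\rho_t)(p)>1/2$, and by 0 otherwise.

Given $D$ and $r$, a boundary edge $e$ of $\bar x$ is *thin* if:

- the boundary of $\bar x$ continues from $e$ for $r$ steps in both directions, as a path $\gamma$ with $|\gamma_i-\gamma_j|\ge|i-j|/D$;
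- every boundary edge of $\bar x$ within $20D$ of $e$ lies on $\gamma$;
- every contour point of $x$ within $20D$ of $e$ is within $D$ of $\gamma$.

Call $x$ *minimal* in a ball if no change inside the ball lowers $W$.

**Lemma 3.2.** There are $t$, $D\ge t+k+K_0+2$ and $\delta_0>0$, depending only on $w$, such that the following holds for every $r\ge21D^2$ and all sufficiently large $\ell$. Suppose that $x$ is minimal in $B(q,\ell)$ and that $\sum_{B(q,\ell)}c^\xi\le\delta_0\ell$ for some vertex $\xi$. Then every boundary edge of $\bar x$ at $q$ is thin. Moreover, the smoothing of an optimal interface is bounded by a single path of thin edges.

The proof is in Appendix B. It is important that $D$ does not depend on $r$.

**States and prices.** A *state* is a thin edge $e$ together with the pattern of $x$ on $B(e,3r)$. Two states are *compatible* if their edges are consecutive and their patterns agree on the overlap. A *walk* is a sequence of successively compatible states.

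Let each contour point $p$ divide $w_p$ equally among the boundary edges of $\bar x$ within $2D$ of it. The *price* of a state is the amount its edge receives. Prices lie between a constant $c_1\in(0,1]$ and $O(1)$.

A walk of at most $r$ steps lies in the pattern of its first state. Apply (2) in that pattern to the $10D$-neighbourhood of the walk. By thinness, errors occur only near the two ends. Hence the price of the walk is at least $\xi\cdot\text{flux}-C_1$. Neither $c_1$ nor $C_1$ depends on $r$. Put
$$P_1=(21D)^2M,\qquad r_0=\lceil80DP_1/c_1\rceil,\qquad P_0=C_1+2r_0P_1 .$$

**The graph.** The directed graph $\mathcal G$ has a node for each state on the torus. It also has a *bare* node of price $P_1$ for each oriented edge. A node may be followed by any node whose edge starts where its own edge ends. Following a state by anything other than a compatible state costs an additional $P_0$.

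A walk inside a ball of radius $r/(3D)$ has fewer than $r$ steps. So every path of $\mathcal G$ inside such a ball satisfies
$$\text{price}\ge\xi\cdot\text{flux}-C_1\qquad(\xi\in\Xi).\tag{3}$$

The *trace* of a flow in $\mathcal G$ is the signed flow it induces on lattice edges. Define
$$\mathrm{FLOW}=\min\ \big[\lambda\cdot\text{price}+\bar F(u)\big].$$
The minimum is over functions $u:\mathbb Z_n^2\to[0,1]$ and nonnegative circulations whose trace on each edge equals the jump of $u$ across it.

### 3.3 Replacing wasteful parts of a boundary

Fix $\delta>0$ and a large $\ell$. Choose a rectangular grid with spacings in $[\ell,2\ell]$, and let $\psi_z$ be the bilinear hat function at the grid point $z$.

A *sample* is a labeling $y$ together with a nonnegative measure $\mu$, which represents its cost and has total mass $|\mu|$. Put
$$\Phi_z=\sum\psi_z\nabla y,\qquad s_z=\sum\psi_z\mu-\varphi(\Phi_z).$$
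Since $y$ is binary, $|\Phi_z|=O(\ell)$. Call $z$ *bad* if $s_z\ge\delta\ell$, and let $S$ be the sum of $s_z$ over the bad points. There are $O(S/\ell)$ bad points, and the mass of $\mu$ within $50\ell$ of them is $O(S)$. A point is *quiet* if no bad point lies within $20\ell$ of it.

We use three conditions, with constants independent of $\ell$ and $r$.

- **(S1)** Every boundary edge of $y$ has mass at least $c_1$ within distance $D$.
- **(S2)** If $\psi\ge0$ is $O(1/\ell)$-Lipschitz and supported in $B(z,2\ell)$, then for all $\xi\in\Xi$,
$$\sum\psi(\mu-\xi\cdot\nabla y)\ge-O(\ell^{-1/2})\,\mu(B(z,3\ell)).$$
- **(S3)** The quiet boundary edges of $y$ can be labeled by nodes so that $\mu$ pays for the resulting paths of $\mathcal G$, after moving mass by at most $2D$.

Condition (S2) lets us localize. Suppose that no bad point lies within $10\ell$ of $q$. Then $\mu(B(q,8\ell))=O(\ell)$. Choose $z$ with $\psi_z(q)\ge1/4$, so that $\psi_z\ge1/8$ on $B(q,\ell/16)$. Choose a vertex $\xi$ with $\xi\cdot\Phi_z=\varphi(\Phi_z)$. Applying (S2) to $\psi_z-\psi/8$ gives
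$$\sum\psi(\mu-\xi\cdot\nabla y)\le8\delta\ell+O(\sqrt\ell)\tag{4}$$
for every $O(1/\ell)$-Lipschitz $\psi$ with values in $[0,1]$ and support in $B(q,\ell/16)$.

**Lemma 3.3.** Let $\ell$ exceed a threshold that does not depend on $r$. For a random sample satisfying (S1)–(S3),
$$\mathrm{FLOW}\le\mathbb E\big[\lambda(|\mu|-S/2)+\bar F(y)\big]+O(\ell^2)\,\mathbb E|\mu| .$$
The same holds for $\mathbb E_\tau$ if the sample is obtained from $x$ by a rule of bounded range and $K$ is large enough.

*Proof.* Let $Z$ be the set of grid points within $30\ell$ of a bad point, and let $\chi=\sum_{z\in Z}\psi_z$. Then $\chi=1$ wherever points are not quiet.

Keep the nodes from (S3) with weight $1-\chi$, and join consecutive nodes with the smaller of their two weights. This costs at most $\sum(1-\chi)\mu+O(S/\ell)$. It leaves total weight $O(S/\ell)$ unmatched.

For each $z\in Z$, add a flow of total flux $\Phi_z$ within distance $O(\ell)$ of $z$. It consists of whole periods of two optimal interfaces, together with bare edges of total weight $O(1)$ for the remainder. Its price is $\varphi(\Phi_z)+O(1)$, and its unmatched weight is $O(1)$. By (S2),
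$$\sum_{z\in Z}\varphi(\Phi_z)\le\sum\chi\mu-S+O(S/\sqrt\ell).$$

The trace constructed so far differs from the boundary of $y$ by one field for each $z\in Z$. Each field has zero total flux and diameter $O(\ell)$. Their $\ell^1$ norms sum to $O(S)$.

Now average the entire construction over the translations in a square of side $\ell^2$. Because each field has zero flux, its norm is multiplied by $O(1/\ell)$. Supply the remaining difference with bare edges.

After taking expectations, the trace consists of the jumps of the averaged function $u$. This function has values in $[0,1]$, and $\|u-\mathbb Ey\|_1=O(\ell^2)\mathbb E|\mu|$. At each lattice vertex the unmatched inflow equals the unmatched outflow. Joining them costs $O(\mathbb ES/\ell)$. For large $\ell$ the total price is therefore at most $\mathbb E(|\mu|-S/2)$.

Every weight above depends on a bounded part of the sample. Every error term is bounded using the values $s_z$ at nearby bad points. Hence the argument also applies to $\mathbb E_\tau$. ∎

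### 3.4 From the relaxation to a flow

**Proposition 3.4.** For every $r\ge21D^2$ there is $K$ such that $\mathrm{FLOW}\le(1+O(1/\lambda))\mathrm{LP}_K$.

*Proof.* Take $\delta=\delta_0/300$, and take $\ell$ large in terms of $r$. Call a grid point $z$ *improvable* if $x$ is not minimal in $B(z,3\ell)$. Each improvement gains at least a positive constant, since there are finitely many patterns.

Colour the grid points with boundedly many colours, so that points of equal colour are more than $10\ell$ apart. A *sweep* goes through the colours. At each improvable point of the current colour it makes an improvement by a fixed rule.

Let $x^j$ be the result of $j$ sweeps, and let $I_j$ be its expected number of improvable points. Every point improvable for $x^j$ sees a change nearby during the next sweep. That sweep therefore gains at least $cI_j$ in expectation. Every such point also lies within $O(j\ell)$ of a point that was improvable at the start. Hence $I_j\le C(j+1)^2I_0$.

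Given any constant $C'$, there is a bounded $j$ with
$$C'\ell\,I_j\le c\,(I_0+\dots+I_{j-1}).$$
Otherwise $I_0>0$ and the partial sums grow geometrically, contrary to the polynomial bound. We take $K$ large enough for this many sweeps.

Let $y$ be the smoothing of $x^j$. Let $\mu$ consist of the costs $w_p(x^j)$ and an atom $C'\ell$ at each improvable point, with $C'$ large enough to make those points bad. The gains pay for the atoms, so $\mathbb E_\tau|\mu|\le W(\tau)$. Also $\mathbb E_\tau\|y-x\|_1=O(W(\tau))$.

Condition (S1) is clear. Condition (S2) follows from (2), because $y$ and $x^j$ differ only near contour points.

At a quiet point $q$, the labeling $x^j$ is minimal in $B(q,\ell/32)$. By (2) and (4), the sum of $c^\xi$ over that ball is at most $9\delta\ell\le\delta_0\ell/32$. Lemma 3.2 shows that all quiet boundary edges are thin, which gives (S3).

Lemma 3.3 now yields $\mathrm{FLOW}\le\mathrm{LP}_K+O(W(\tau))$. ∎

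### 3.5 From a flow to a labeling

A *system* is a collection of closed paths in $\mathcal G$ whose trace consists of the jumps of an integer function $v$. Its sample has $y=\min(1,\max(0,v))$, and $\mu$ records the prices. Let $X$ be the total variation of $v-y$.

A system is *reduced* if no ball of radius $\ell$ contains either of the following:

- a subpath that returns to its initial vertex;
- a subpath of at least $r_0$ steps whose ends are within $20D$ of each other.

An *arc* of a ball is a maximal subpath inside it. There is a *contact* at $q$ if two different arcs of $B(q,\ell)$ pass within $20D$ of $q$.

**Lemma 3.5.** Let $\delta$ be small enough, let $\ell$ be large enough, and put $r=100D\ell$. Then every reduced system satisfies (S1)–(S3). At quiet points there are no contacts, and every node is a boundary edge of $y$. In particular $X=O(S)$.

The proof is in Appendix C. Fix these values of $\delta$, $\ell$ and $r$, with $\ell$ also large enough for Lemma 3.3. Proposition 3.4 is then used with this $r$ and its own, larger, scale.

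**Proposition 3.6.** $\mathrm{OPT}\le(1+O(1/\lambda))\mathrm{FLOW}$.

*Proof.* Take a rational optimal solution. Multiply it by an integer $N$ so that both the circulation and $Nu$ are integral.

**Cutting into cells.** Let $R=\lceil c\lambda\rceil$, where $c$ is a small constant chosen last. Select pixel rows and columns with spacings in $[R,2R]$, shifted uniformly at random. They divide the torus into cells. An edge crosses a selected line with probability $O(1/R)$.

Cancel opposite crossings of the same edge in pairs and reconnect the paths, at cost at most $2P_0$ per pair. Between adjacent pixels of a selected line with values $a<b$ of $Nu$, there now remain $b-a$ crossings. Give them the *levels* $a+1,\dots,b$ in order.

**Uncrossing.** In one cell, suppose that $m$ paths join entrances to exits. Two paths with interleaved ends share a vertex. They can exchange their tails there at cost at most $2P_0$.

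At most $2m$ exchanges remove all interleaving [14]. To see this, choose a path $ab$ and a side of it that contains the fewest ends. Every path with an end on that side interleaves with $ab$. Going from $a$ to $b$ along that side, we meet neighbouring ends $a',b'$ of the same types as $a,b$ respectively. If $a'\ne a$, one exchange produces the path $a'b$. If $b'\ne b$, another produces $a'b'$. Set this path aside and continue by induction.

Once no ends interleave, each path joins ends of the same level. Assign the closed paths inside cells to level 1. The paths of level $j$ then form a system whose function $v_j$ equals $\mathbf 1[Nu\ge j]$ on the selected lines. Moreover $\sum_jv_j=Nu$.

Choose $j\in\{1,\dots,N\}$ uniformly. Since $v=y$ on the selected lines, $\|v-y\|_1\le2RX$. Therefore
$$\mathbb E\big[\lambda|\mu|+\bar F(y)-2RX\big]\le(1+O(1/\lambda))\mathrm{FLOW},\qquad\mathbb E|\mu|=O(\mathrm{FLOW}/\lambda).\tag{5}$$

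**Reducing.** While the system is not reduced, replace an offending subpath, of length $T$, by a shortest bare path between its ends. By thinness the subpath is not contained in one walk. So the number of charges $P_0$ does not increase, and the choice of $r_0$ makes the price fall by at least $c_1T/2$.

The function $v$ changes by $O(\ell T)$ in $\ell^1$. Hence $\bar F(y)$ and $X$ also change by $O(\ell T)$. For small $c$, both estimates in (5) are preserved.

**Bad points are rare.** By Lemma 3.5, a small $c$ also gives $2RX\le\lambda S/4$. Combining (5) with Lemma 3.3,
$$\mathrm{FLOW}\le(1+O(1/\lambda))\mathrm{FLOW}-\tfrac\lambda4\,\mathbb ES .$$
Consequently
$$\lambda\,\mathbb ES=O(\mathrm{FLOW}/\lambda).\tag{6}$$

**Drawing the labeling.** Call a node *usable* if it is a quiet state whose walk continues for $r_0$ steps in both directions. The system is reduced and has no contact there, so all nodes within $20D$ belong to that part of the walk. Within $19D$, the labeling $y$ therefore equals the smoothing of the state's pattern.

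Define $x$ by copying the pattern on $B(e,2D)$ for each usable node $e$, and put $x=y$ elsewhere. Overlapping copies agree by compatibility. Clearly $\|x-y\|_1=O(|\mu|)$.

Consider a window more than $10D$ from every unusable node. Either it is constant, or it agrees with the pattern of a nearby usable state. In the second case the state prices pay its cost.

The other windows cost at most $P_1$ per unusable node. Bare nodes pay this themselves. The charge $P_0$ of a walk pays for its first and last $r_0$ states. The number of nodes that are not quiet is $O(S)$. Thus $W(x)\le|\mu|+O(S)$, and (5) and (6) complete the proof. ∎

Propositions 3.4 and 3.6 together prove Theorem 2.1.

## 4 Application to $\pi/2$-precision curvature

We now prove Theorem 2.2. The table charges 1 per unit of boundary length, $b=\pi/2$ for a corner, and $4b$ for a checkerboard patch. Its curvature part is at least $b|\nabla_1\nabla_2x|$.

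Divide a large torus into blocks of side $s=\lceil20\lambda\rceil$. In the diagonal block $(i,i)$, for $1\le i\le N$, each pixel pays 1 unless its label is $i\bmod2$. All other blocks are *free*, meaning that they have no data cost.

**The integer problem.** Pick a random pixel row in each row of blocks, and a random pixel column in each column of blocks. Their intersections define a labeling of the blocks. By the triangle inequality, the expectation of its coarse energy
$$\lambda\Big(s\cdot\text{length}+b\sum|\nabla_1\nabla_2|\Big)+s^2\cdot\#\{\text{wrong diagonal blocks}\}$$
is at most $E(x)$. Since $s^2>\lambda(4s+4b)$, a coarse minimizer has no wrong diagonal block. Let $Z$ be its number of unequal adjacent pairs of free blocks. We count three contributions.

- For $1\le i<N$, each of the blocks $(i+1,i)$ and $(i,i+1)$ differs from one diagonal neighbour. So the length is at least $2(N-1)+Z$.
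- These two blocks create a corner at their common vertex unless they differ. They are joined by free blocks along the border of $[-i,i+1]^2$, and these paths are disjoint for different $i$. So there are at least $N-1-Z$ such corners.
- On either side of the diagonal, the outer vertices of two consecutive diagonal blocks touch a path of five free blocks. If those five agree, one of the two vertices is a corner. Taking disjoint pairs gives at least $N-3-Z$ further corners.

As $s\ge2b$, we obtain $\mathrm{OPT}\ge\lambda(2s+2b)(N-2)$.

**The relaxation.** Label the diagonal blocks correctly. Extend the chain at each end by a square of zeros of side $2K+2$, placed on the diagonal. Let $\alpha$ be a fair bit, and label the remaining pixels as follows.

- In a window that meets one of the $N$ blocks, use $\alpha$ below the diagonal and $1-\alpha$ above it.
- In every other window, use $\alpha$ throughout.

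Suppose that a window of the second kind is adjacent to one of the first kind. Because of the end squares, its remaining pixels all lie on one side of the diagonal. The two distributions therefore agree on the overlap, and the solution is feasible.

Away from the ends, each diagonal block contributes length $2s$ and one corner. Hence
$$\mathrm{LP}_K\le\lambda(2s+b)N+O(\lambda(K+s)).$$
Also $\mathrm{LP}_K>0$, because zero regularization cost forces constant marginals. Finally $b/(2s+b)>1/(30\lambda)$, so a large $N$ proves the theorem. ∎

## A Local Certificates

### A.1 Reduction to a vertical slope

The set $\Xi$ is closed and convex, and it contains $\{|\xi|_1\le1\}$. Horizontal and vertical interfaces show that $|\xi|_\infty\le kM$ on $\Xi$.

Given $\xi\in\Xi$, choose a nonzero $\eta\in\frac14\mathbb Z^2$ with $|\xi-\eta|_\infty\le1/4$. Only finitely many $\eta$ occur. The function $g=w-(\xi-\eta)\cdot\nabla x$ lies between $w/2$ and $3w/2$.

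Choose a lattice basis whose second vector points along $\eta$. In these coordinates, $\eta\cdot\nabla x$ is equivalent to a positive multiple of the vertical difference $\nabla_2x$.

An average of boundedly many translates of $g$ dominates $c|\nabla x|_1$ in the new coordinates. Subtract this term, and add back its average over a large square window. The result is equivalent to $g$ and is positive on every non-constant patch of that window.

Thus $w-\xi\cdot\nabla x$ is equivalent to a positive multiple of $w'-\sigma\nabla_2x$. Here $w'$ is a table whose parameters $k',M'$ are bounded uniformly in $\xi$, and $0<\sigma\le A:=\lceil k'M'\rceil$. In the rest of this appendix, energies and contour points refer to $w'$.

### A.2 Ribbons

A *ribbon* of length $T$ is a labeling of the pixels covered by $T$ consecutive columns of windows, equal to 0 far below and 1 far above. Its $i$-th *slice* $a_i$ is the labeling of the pixels covered by column $i$. Let $E_i$ be the energy of that column.

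A column is *$d$-narrow* if its contour points lie in $d$ consecutive rows. If both end columns are $d$-narrow, we can repeat the ribbon periodically with those rows aligned. Each junction costs at most $Ad$. Since $\xi\in\Xi$,
$$\text{energy}\ge\sigma T-Ad.\tag{7}$$

A row is *free* if it contains no contour point. Its windows then have a common colour. A *run* is a maximal interval of non-free rows.

Some run has colour 0 below it and 1 above it. Overwrite everything below and above that run with these colours. The resulting ribbon is called a *core*. It keeps exactly the contour points of the run, with the same costs. The height of the run is at most the energy of the core.

**Lemma A.1.** There is an integer $C_0=C_0(A)$ such that every ribbon of length $T$ has energy at least $\sigma T-C_0$.

*Proof.* Put $\varepsilon=1/(24A)$, $N=A/\varepsilon$, $J=N^2/\varepsilon$ and $T_0=N^J/\varepsilon^2$. We first show that ribbons of length $T_0$ have energy at least $(\sigma-1/4)T_0$.

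We may assume that the energy is at most $\sigma T_0$. Then at most $\varepsilon T_0$ columns have more than $N$ contour points. Each other column has at most $N^2$ distances between its contour points. So for some $m<J$, at most $\varepsilon T_0$ of those columns have a distance in $[N^m,N^{m+1})$. Call the remaining columns good.

Consider an interval of $N^m/\varepsilon$ columns with good ends, and take its core. If the core has energy at most $N^{m+1}$, its ends are $N^m$-narrow and (7) applies. Otherwise it costs more than $A\ge\sigma$ per column. In both cases the interval costs at least $\sigma-A\varepsilon$ per column.

There are at least $(1-5\varepsilon)T_0$ such intervals. Averaging over them gives total energy at least $(\sigma-6A\varepsilon)T_0$, as claimed.

Now suppose that $T_0$ consecutive columns cost at most $\sigma T_0$. At most $T_0/4$ of their contour points lie outside a core. So some column meets only the core, and that column is $AT_0$-narrow.

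In an arbitrary ribbon, apply (7) from the first to the last $AT_0$-narrow column, if there is one. Outside this range, any $T_0$ consecutive columns cost more than $\sigma T_0$. Hence $C_0=3A^2T_0$ works. ∎

For a slice $a$, define
$$h(a)=\sup\sum_{i<T}(\sigma-E_i),$$
where the supremum is over ribbons with slices $a_0,\dots,a_T=a$ and $T\ge0$. Then $h$ is translation invariant and $0\le h\le C_0$. Along every ribbon, the *reduced costs*
$$\bar E_i=E_i-\sigma+h(a_{i+1})-h(a_i)$$
are nonnegative. The function $h$ depends on an entire column, so we must replace it by a local one.

### A.3 Proof of Proposition 3.1

Put $\theta=1/(2A+2)$, $L=3(4C_0+1)/\theta$ and $G=(A+1)L$. Split the contour points of each column into *clusters* at vertical gaps larger than $G$. A *gate* is a cluster with at most $G$ points that has colour 0 just below it and 1 just above it. Overwriting outside a gate defines a slice.

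At the lowest point of a gate, let $g$ be the value of $h$ on that slice. At the lowest point of any other cluster, let $\beta=1$. Both functions are zero elsewhere, and both are local. Define
$$\Theta=\sum_{i=0}^{L-1}(w'-\sigma\nabla_2x)_{(i,0)}+g_{(L,0)}-g_{(0,0)}+2C_0\big(\beta_{(0,0)}+\beta_{(L,0)}\big)-\theta\!\!\sum_{L/3\le i<2L/3}\!\!\beta_{(i,0)} .$$
This function is equivalent to $L(w'-\sigma\nabla_2x)-\beta$.

We claim that the sum of $\Theta$ over all rows is nonnegative for every labeling that is constant far below and constant far above. We claim the same for the sum over one period of a vertically periodic labeling.

Let $H_i$ and $B_i$ be the sums of $g$ and $\beta$ in column $i$. Let $B$ be the sum of $B_i$ over the middle third of the columns. Let $\Delta$ be the top colour minus the bottom colour, with $\Delta=0$ in the periodic case. Counting colour changes shows that column $i$ has at most $B_i+\Delta$ gates.

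If $\Delta\le0$, the claim follows from $H_0\le C_0B_0$ and $E_i\ge B_i$.

If $\Delta=1$, then $|H_i-h(a_i)|\le2C_0B_i$. Indeed, when $B_i=0$ the column is a single gate. Otherwise both numbers lie in $[0,C_0(B_i+1)]$. It therefore suffices to prove $\sum_{i<L}\bar E_i\ge\theta B$. Write $E=\sum_{i<L}E_i$.

**Case 1: $E>G$.** Then $\sum\bar E_i\ge E/(A+1)-C_0\ge\theta E\ge\theta B$.

**Case 2: $E\le G$.** A core has height at most $G$, so it meets exactly one cluster in each column. Every cluster has at most $G$ points, so each column has a gate. Hence $B_i\le N_i$, where $N_i$ is the energy outside the core in column $i$.

Lemma A.1, applied to the core, gives $\sum\bar E_i\ge\sum N_i-2C_0$. This suffices when $\sum N_i\ge4C_0$.

Otherwise the first third and the last third each contain a column with $N_i=0$. In those two columns, the ribbon and its core have the same slices. Between them, the total reduced cost of the ribbon exceeds that of the core by at least $B$. This proves the claim.

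**Part (b).** Form the de Bruijn graph whose arcs are the rectangular blocks on which $\Theta$ depends. Each block joins its lower sub-block to its upper sub-block, and has length $\Theta$. Identify the two constant vertices.

By the claim, this graph has no negative cycle. Shortest distances from the identified vertex therefore define a local function whose vertical difference makes $\Theta$ nonnegative. This proves (b). It also shows that $c^\xi$ can be chosen to dominate a positive multiple of $\beta$.

**Part (a).** All functions used above have ranges bounded uniformly in $\xi$. The existence of a certificate of bounded range is a finite system of linear inequalities in $\xi$ and the values of these functions. Conversely, summing a certificate over one period shows that $\xi\in\Xi$. So $\Xi$ is a bounded projection of a polyhedron.

**Part (c).** Take $\xi$ in the relative interior of a side. For every $\varepsilon>0$ we have $(1+\varepsilon)\xi\notin\Xi$. So some periodic interface has $\sum(w-\xi\cdot\nabla x)\le\varepsilon\sum w$ over a period. For small $\varepsilon$, its vertical strips are ribbons and its reduced costs have mean $O(\varepsilon)$.

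Choose an interval of large fixed length with total reduced cost $O(\varepsilon)\le1$. Any $2C_0+2$ consecutive columns in it have at most $2C_0+1$ contour points outside their core. One of those columns is therefore $O(1)$-narrow.

There are finitely many such slices up to translation, so two in the interval coincide. Repeating the part between them gives a periodic interface of bounded period and energy. Its sum of $w'-\sigma\nabla_2x$ is $O(\varepsilon)$.

Only finitely many values of this sum are possible, so it vanishes for small $\varepsilon$. The flux $\nu$ of that interface satisfies $\xi\cdot\nu=\sum w\ge\varphi(\nu)$. This proves (c). ∎

## B Proof of Lemma 3.2

**Isolating one strand.** Use the coordinates and the table attached to $\xi$ in Appendix A, with origin at $q$. This change does not affect minimality. Let $H$ be a small fixed multiple of $\ell$, let $a$ be a small fixed multiple of $H$, and choose $\delta_0$ smaller still.

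By minimality, balls of radius $s$ have energy $O(s)$. Apply (2) to a cutoff of width $O(a)$ that is unimodal in each column. The vertical flux is $O(a)$, so $[-2a,2a]\times[-2H,2H]$ has energy $O(a)$. This constant does not depend on $a/H$.

We can therefore choose a band of $G+1$ free rows in each of $[-H,-H/2]$ and $[H/2,H]$. Since $c^\xi$ dominates a multiple of $\beta$, we can also choose a side column in each of $[-a,-a/2]$ and $[a/2,a]$ with two properties:

- it has no point with $\beta=1$ between the bands;
- only $O(1)$ contour points there lie within the range of the certificates from it.

Between the bands, each side column thus contains one gate or nothing.

Every run in the enclosed rectangle contains a contour point of a side column. Otherwise it is surrounded by constant windows and can be erased, contrary to minimality. There is a contour point near $q$, so both gates exist. A core meets both gates, and a gate has height at most $G^2$. Hence all contour points of the rectangle lie within $O(a)$ of $q$.

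Let $U$ be the part of the rectangle at heights between $-H/4$ and $H/4$. Only $O(1)$ contour points lie near its border.

**Comparison with a zigzag.** Let $\Phi=\sum_U\nabla x$. Write the vector between the gates as a nonnegative combination of the periods of two adjacent optimal interfaces. At least one of these two components points to the right. Divide it into $m+1$ equal legs, divide the other component into $m$ equal legs, and alternate them. For a large fixed $m$, the resulting zigzag stays inside $U$.

Draw the optimal interfaces along the legs. The corners and the two ends cost $O(1)$. By minimality,
$$\sum_Uw\le\varphi(\Phi)+O(1).$$
Choose a vertex $\xi'$ with $\xi'\cdot\Phi=\varphi(\Phi)$. Then (2) gives
$$\sum_Uc^{\xi'}\le C_2,\tag{8}$$
where $C_2$ depends only on $w$. In the original coordinates, $U$ contains a ball of radius $c\ell$ around $q$. We work in that ball from now on.

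**Smoothing.** Let $u=x*\rho_t$, so that $|\nabla u|=O(1/t)$ and $|\nabla^2u|=O(1/t^2)$. By (2), (8) and the linear growth of the energy,
$$\xi'\cdot\nabla u(z)\ge\sum_p\rho_t(z-p)\,w_p-O(t^{-2}).\tag{9}$$

Suppose that $z$ is a contour point. Every square ring of windows around $z$ of radius at most $t/3$ contains a contour point, since otherwise its interior could be erased. So the sum in (9) is at least $c/t$, and $|\nabla u(z)|\ge c'/t$ for large $t$. The bound on $\nabla^2u$ and $0\le u\le1$ then force $u(z)\in[\eta_0,1-\eta_0]$, where $\eta_0>0$ does not depend on $t$.

Wherever $u\in[\eta_0,1-\eta_0]$, the relative isoperimetric inequality also bounds the sum in (9) below by $c/t$. Fix a large $t$. On this set, $u$ then increases at rate at least $c/t$ in every direction of a fixed cone around $\xi'$.

It follows that each contour point is within $O(t)$ of $\{u=1/2\}$. It also follows that every line with a direction in the cone meets this level set at most once. So near $q$ the level set is a single Lipschitz graph.

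On a disc of radius $ct$ that meets the graph, $u$ is strictly monotone along the axis with the larger partial derivative. The boundary of $\bar x$ in that disc is therefore a single staircase following the graph. This gives all three properties of thinness, with $D$ depending only on $w$, once $\ell$ is large compared with $r$.

Finally, an optimal interface has $c^{\xi'}=0$ everywhere for some vertex $\xi'$. By (2) it is minimal in every ball. The smoothing argument then applies on the whole plane. ∎

## C Proof of Lemma 3.5

Condition (S1) holds because every boundary edge of $y$ occurs in the system.

Apply (3) to the maximal subpaths inside each superlevel set of a test function $\psi\ge0$, and integrate over the level. For any collection of arcs that end outside the support of $\psi$, this gives
$$\sum\psi\,(\text{price}-\xi\cdot\text{flux})\ge-O(\operatorname{Lip}\psi)\,\mu(\text{neighbourhood of supp}\,\psi).\tag{10}$$

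**Condition (S2).** Put $s=\sqrt\ell$ and $V=v*\rho_s$. By (10),
$$\varphi(\nabla V)\le\mu*\rho_s+O(s^{-3})\,\mu(B(\cdot,2s)).$$
Let $Y$ be $V$ truncated to $[0,1]$. Since $\varphi\ge0$, we have $\xi\cdot\nabla Y\le\varphi(\nabla V)$. Also $|Y-y|\le|V-v|$, whose integral over the support of $\psi$ is $O(s)\mu(B(z,3\ell))$.

Integrate against $\psi$, and replace $Y$ by $y$ after an integration by parts. The total error is $O(1/s+s/\ell)\mu(B(z,3\ell))$, which proves (S2).

**Contacts.** Suppose that there is a contact at $q$, but no bad point within $10\ell$ of $q$. Take $\xi$ from (4). Use orthonormal coordinates centred at $q$ whose vertical axis points along $\xi$.

Let $H=\ell/200$, let $a$ be a small fixed multiple of $H$, and choose $\delta$ much smaller than $a/\ell$. Since $y$ is binary, (4) shows that the paths in $[-a,a]\times[-2H,2H]$ have total length $O(a)$. The constant does not depend on $a/H$.

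A reduced system has no short closed paths. Hence the four halves of the two arcs at $q$ leave this rectangle through its vertical sides, while staying at heights between $-H$ and $H$. Two of them leave on the same side, say the right. So at least two subpaths cross the strip with horizontal coordinate in $[a/2,a]$.

Let $g$ be the tent function of height 1 on that interval, so that $\int g=a/4$. Cut the strip at two uniformly random heights, one in $[-2H,-H]$ and one in $[H,2H]$. Consider the sum of $g\,(\mu-\xi\cdot\nabla y)$ between the cuts. With probability $1-O(a/H)$ neither cut meets a path. There are then two cases.

- If $y$ on the upper cut is at most $y$ on the lower cut, the flux term is nonpositive. The sum is at least $c_1a/4-O(1)$.
- Otherwise $v$ is also larger on the upper cut, so some subpath crosses the strip with positive flux. By (10), its price covers the whole flux $|\xi|_2\,a/4$ of $y$, up to $O(1)$. A second crossing contributes $c_1a/4-O(1)$.

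In the exceptional event the sum is at least $-O(a)$. Its expectation is therefore at least $c_1a/8$. This expectation is a sum of the form (4), which is a contradiction for small $\delta$. Thus there is no contact within $10\ell$ of a quiet point.

**Other levels of $v$.** Let $q$ be quiet, and choose $z$ with $\psi_z(q)\ge1/4$. On the support of $\psi_z$, every lattice vertex is visited at most once. So the values of $v$ on the two sides of an arc are constant along it. Each arc therefore lies entirely on the boundary of $y$ or entirely off it.

By (10), the arcs on the boundary contribute at least $-O(1)$ to $s_z$. An arc through $q$ that is off the boundary would add at least $c_1\ell/128$. This would make $z$ bad when $\delta<c_1/200$. So every quiet node is a boundary edge of $y$, which gives (S3).

Finally, $v-y$ jumps only across nodes that are not quiet. Hence $X=O(S)$. ∎
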